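# STEIN'S PARADOX IN DIMENSION TWO: ADMISSIBILITY OF QUASI-ESTIMATORS IN THE REGRESSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quasi-estimator reports several alternative estimates, and a second stage keeps the one nearest to the true parameter. We determine when the best equivariant quasi-estimator can be improved uniformly. For normal regression with known variance, any design and any number of alternatives, it is admissible in exactly two cases: there is one coefficient, or there are two and the minimax risk is differentiable in the weight matrix of the loss. For two coefficients we also find the exact supremum of the integrated improvement. With two alternatives and an orthonormal design, both classical dimension thresholds fall. Stein's paradox begins in dimension two instead of three, and proper Bayes minimax rules exist already in dimension three instead of five. In the plane we give an explicit admissible improvement that uses no shrinkage. It reduces the loss stochastically under every spherically symmetric error law. Finally, when the variance is unknown, Gordinsky's optimal quasi-estimator is inadmissible for every design.

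## 1 Introduction

We work with the linear model

$$Y=X\beta+\varepsilon, \tag{1}$$

in which $X$ is a fixed $n\times k$ matrix of rank $k<n$ and $\beta\in R^k$ is unknown. Unless stated otherwise, $\varepsilon\sim N(0,\sigma^2I_n)$. Write $b$ for the least squares estimator and $e=Y-Xb$ for the residual vector.

Gordinsky [1] proposed computing the two estimates

$$b\pm\tilde c\,\sqrt{e^Te}\;z_1 \tag{2}$$

and using outside information to select the one nearer to $\beta$. Here $z_1$ is a leading unit eigenvector of $(X^TX)^{-1}$. He showed that $z_1$ is the best fixed direction and found the best constant $\tilde c$. This leaves open whether a pair of some other form has smaller risk for every $\beta$.

We treat this question for any number of alternatives. A *rule* reports $m$ estimates $b_1,\dots,b_m$ and incurs the loss

$$\min_j\,(b_j-\beta)^TQ(b_j-\beta)/\sigma^2, \tag{3}$$

where $Q$ is positive definite. Thus, as in the risk calculations of [1], the second stage chooses correctly. The loss of [1] has $Q=I$, and prediction loss has $Q=X^TX$. A rule is *admissible* if no other rule has risk nowhere larger and somewhere smaller.

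The loss (3) has recently been studied under the name of list estimation. Zlatanov, Gohari, Shahrivari and Rudakov [2] identify Bayes rules with optimal quantizers of the posterior, also called principal points (cf. [4], [5]). Merhav [3] develops lower bounds and records that the minimax risk in the normal location model is the quantization error of the noise. This value is attained by adding a fixed optimal configuration to the observation. These results do not decide admissibility.

For $m=1$, the estimator $b$ is admissible exactly when $k\le2$ (cf. [6]). Under isotropic loss, proper Bayes minimax estimators exist exactly when $k\ge5$ (cf. [11], [12], [13]). Brown [7] and Brown and Fox [8] extended the first threshold to broad classes of location problems, with admissibility proved when the best equivariant procedure is unique. Blackwell [9] and Farrell [10] showed that non-uniqueness can cause inadmissibility in other location problems. Optimal configurations are often not unique, and we find exactly when this matters.

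Section 2 gives the complete classification for known variance (Proposition 6), together with the sharp bound on the total improvement in the plane. The conclusions for $k=1$ and $k\ge3$ are those suggested by the classical theory. The case $k=2$ rests on a different mechanism. Switching slowly between optimal configurations changes the risk through a second-order operator with trace zero. In the plane this is a wave operator, which, unlike the Laplacian, has bounded strict supersolutions.

Section 3 returns to two alternatives. It gives an explicit improvement (Proposition 7), proper Bayes minimax pairs in every dimension $k\ge3$ (Proposition 8), and the inadmissibility of (2) for every design when $\sigma$ is unknown (Proposition 9).

## 2 Equivariant quasi-estimators and their admissibility

Let $\sigma$ be known, and put

$$x=(X^TX)^{1/2}b/\sigma,\qquad \theta=(X^TX)^{1/2}\beta/\sigma,\qquad V=(X^TX)^{-1/2}Q(X^TX)^{-1/2}.$$

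Then $Z=\theta-x$ is standard normal, and errors are measured by $|z|_V^2=z^TVz$. The loss of [1] gives $V=(X^TX)^{-1}$. Prediction loss gives $V=I$ for every design.

A *configuration* is a non-empty set $A\subset R^k$ of at most $m$ points. Let $q_A(z)$ be its point nearest to $z$ in the norm $|\cdot|_V$, and define

$$\ell_A(z)=|z-q_A(z)|_V^2,\qquad D=D(V)=\inf_A E\,\ell_A(Z).$$

A rule has the form $x+A(x)$ and risk $R(\theta)=E\,\ell_{A(\theta-Z)}(Z)$. We allow $A(x)$ to be randomized. This describes exactly the rules based on $Y$, because $x$ is sufficient and $e$ can supply the randomization.

Call $A$ *optimal* if $E\ell_A=D$. The *best equivariant rules* are $x+A$ with $A$ fixed and optimal. Their risk is identically $D$.

Below, $\phi$ is the standard normal density, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $C$ is a constant that may change from line to line. The triangle inequality gives, uniformly in $A$,

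$$\ell_A(z)\le 2E\ell_A+C\langle z\rangle^2. \tag{4}$$

Almost everywhere $\nabla\ell_A(z)=2V(z-q_A(z))$. Using $q_A(z)$ as a candidate at $z-v$ gives

$$\ell_A(z-v)\le\ell_A(z)-v^T\nabla\ell_A(z)+|v|_V^2. \tag{5}$$

We also need a *compactness property*. Suppose $E\ell_{A_j}\to D$. Along a subsequence each point converges or escapes to infinity, and not all escape. The limits form a configuration $A$, and $\ell_{A_j}\to\ell_A$ pointwise, dominated by (4). Hence $A$ is optimal. In particular, optimal configurations exist and $D>0$.

For optimal $A$ put

$$M_A=E\,(Z-q_A(Z))(Z-q_A(Z))^T,\qquad S_A=VM_A,$$

and let $\mathcal S$ be the set of all the matrices $S_A$.

**PROPOSITION 1.** *Each $S_A$ is symmetric and positive definite, commutes with $V$, and has trace $D$. Moreover,*

$$E\nabla\ell_A=E[\ell_AZ]=0,\qquad E[\nabla\ell_A\,Z^T]=E[(\ell_A-D)ZZ^T]=2S_A. \tag{6}$$

*The set $\mathcal S$ is compact. It has one element if and only if the function $D$ is differentiable at $V$.*

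**Proof.** Each point of an optimal configuration is the conditional mean of its cell, since otherwise moving it there would lower the loss. Thus $E(Z-q_A)=0$ and $E(Z-q_A)q_A^T=0$. Gaussian integration by parts now gives (6).

By (6), $VM_A$ is symmetric, so its factors commute. The matrix $M_A$ is positive definite because $Z-q_A(Z)$ has a density. Also $\operatorname{tr}S_A=E\ell_A=D$. Compactness of $\mathcal S$ follows from (6) and the compactness property.

Let $A'$ be optimal for another weight matrix $V'$, with residual matrix $M'$. Using each quantizer in the other problem gives

$$\operatorname{tr}((V'-V)M')\le D(V')-D(V)\le\operatorname{tr}((V'-V)M_A).$$

If $D$ is differentiable at $V$, the right inequality forces every $M_A$ to equal its gradient. Conversely, suppose $\mathcal S$ has one element and let $V'\to V$. The ratio of the two norms tends uniformly to one, so the configurations $A'$ form a minimizing sequence for $V$. Compactness and (6) give $M'\to M_A$, and the two inequalities give differentiability. ∎

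We next bound the improvement that any rule can achieve. For $k=2$, write $u=(\cos\omega,\sin\omega)^T$ and define

$$\Gamma=\int_0^{2\pi}\max_{S\in\mathcal S}\,(D-2u^TSu)\,d\omega. \tag{7}$$

For a fixed $S$ the integral of $D-2u^TSu$ vanishes. So $\Gamma=0$ when $\mathcal S$ has one element. The following proof is a quantitative form of Blyth's method (cf. [15]).

**PROPOSITION 2.** *The minimax risk is $D$, and every minimax rule has continuous risk. If $k=1$, every minimax rule has $R\equiv D$. If $k=2$, every minimax rule satisfies*

$$\int_{R^2}(D-R(\theta))\,d\theta\le\Gamma. \tag{8}$$

**Proof.** Suppose $R\le D$. For $\theta$ in a cube with vertices $\theta_i$, we have $\phi(x-\theta)\le C\max_i\phi(x-\theta_i)$. The loss at $\theta$ is at most $C$ plus twice the loss at any $\theta_i$. Dominated convergence therefore shows that $R$ is continuous.

Fix $0<\eta\le1$ and let $\psi(y)=\langle y\rangle^\eta-1$. Its derivatives of orders one to three are bounded. We claim that

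$$\limsup_{t\to0}\,t^{k-2}\!\int(D-R(\theta))e^{-\psi(t\theta)}d\theta\le\int e^{-\psi(y)}\max_{S\in\mathcal S}\operatorname{tr}(S\nabla^2\psi(y))\,dy. \tag{9}$$

By Fubini's theorem and the substitution $y=tx$, the integral on the left is at most $t^{-k}\int e^{-\psi}J_t\,dy$, where

$$J_t(y)=\sup_A E\left[(D-\ell_A(Z))\,e^{\psi(y)-\psi(y+tZ)}\right].$$

Put $a=\nabla\psi(y)$ and $H=\nabla^2\psi(y)$. Replace $z$ by $z-ta$ in the Gaussian integral and translate $A$ accordingly. This gives $J_t=\sup_AE[(D-\ell_A)W]$, where

$$\log W(z)=\psi(y)-\psi(y+tz-t^2a)+ta^Tz-t^2|a|^2/2.$$

Since $|\log W|\le Ct\langle z\rangle$, Taylor's formula yields

$$W=1+\tfrac{t^2}{2}(|a|^2-z^THz)+O(t^3e^{C|z|}).$$

By (4), uniformly in $y$ and $A$,

$$E[(D-\ell_A)W]=-(E\ell_A-D)\left(1+\tfrac{t^2}{2}|a|^2\right)+\tfrac{t^2}{2}E[(\ell_A-D)Z^THZ]+O(t^3E\ell_A).$$

For small $t$ this is at most $-\frac12(E\ell_A-D)+Ct^2$. For optimal $A$ it is at least $-Ct^2$. Hence $|J_t|\le Ct^2$, and configurations within $t^3$ of the supremum satisfy $E\ell_A\to D$. Compactness and (6) give $\limsup t^{-2}J_t\le\max_S\operatorname{tr}(SH)$. The reverse Fatou lemma proves (9).

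If $\sup R<D$, the left side of (9) would be infinite. So the minimax risk is $D$. If $k=1$, then (9) and Fatou's lemma give $\int(D-R)=0$, whence $R\equiv D$.

Let $k=2$ and $y=ru$. Since $0\le u^TSu\le D$, differentiation gives

$$\operatorname{tr}(S\nabla^2\psi)\le\eta\langle r\rangle^{\eta-2}\left[D-2u^TSu+D(\eta+2\langle r\rangle^{-2})\right].$$

We have $\int_0^\infty\eta\langle r\rangle^{\eta-2}e^{-\psi}r\,dr=1$ and $\int_0^\infty\langle r\rangle^{\eta-4}r\,dr\le1$. The right side of (9) is therefore at most $\Gamma+C\eta$. Apply Fatou's lemma on the left and let $\eta\to0$. ∎

To construct improvements we combine switching between configurations with a small shift. Let $A_0,A_1$ be optimal, with losses $\ell_0,\ell_1$ and matrices $S_0,S_1$. Take a smooth function $w:R^k\to[0,1]$ and a bounded smooth vector field $g$. Put $w_1=w$ and $w_0=1-w$, and consider the rule

$$x+A_j+\tfrac12S_j^{-1}g(x)\quad\text{with probability }w_j(x),\qquad j=0,1. \tag{10}$$

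We expand its risk in the manner of Brown [7], [16].

**PROPOSITION 3.** *Suppose that, for some $L\ge1$ and $p>0$,*

$$|\nabla^3w|+\sum_j|\nabla^2(w_jg)|+\big|\nabla|g|^2\big|\le K(L+|x|)^{-p}.$$

*Then the rule (10) satisfies, at every $\theta$,*

$$R-D\le\operatorname{tr}((S_1-S_0)\nabla^2w)+\operatorname{div}g+\Lambda|g|^2+CK(L+|\theta|)^{-p}, \tag{11}$$

*where $\Lambda>0$ and $C$ do not depend on $w,g,K,L$.*

**Proof.** By (5), with $x=\theta-Z$,

$$R(\theta)-D\le\sum_jE\left[w_j(x)(\ell_j(Z)-D)-\tfrac12(w_jg)(x)^TS_j^{-1}\nabla\ell_j(Z)\right]+\Lambda E|g(x)|^2. \tag{12}$$

Expand $w_j$, $w_jg$ and $|g|^2$ about $\theta$ to orders two, one and zero, respectively. By (6), the $j$-th summand has main term $\operatorname{tr}(S_j\nabla^2w_j)+\operatorname{div}(w_jg)$. The remainders have the stated size because $L+|\theta|\le(L+|\theta-tZ|)(1+|Z|)$ for $0\le t\le1$. ∎

The next proposition converts an improvement on average into an improvement at every point.

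**PROPOSITION 4.** *Let $k=2$. Suppose a rule has excess risk $\Delta=R-D$ with $\Delta(\theta)\le C\langle\theta\rangle^{-9/4}$ and $\int\Delta<0$. Then some rule has risk less than $D$ everywhere and the same integrated excess risk.*

**Proof.** Draw $\xi$ independently from the density $p_L(\xi)\propto\langle\xi/L\rangle^{-9/4}$, and report $x+A(x-\xi)$. The new excess risk is $\Delta*p_L$, which has the same integral as $\Delta$.

Fix $T$. As $L\to\infty$, the ratio $p_L(\theta-y)/p_L(\theta)$ tends to one uniformly in $\theta$ and $|y|\le T$. For all $y$,

$$\frac{p_L(\theta-y)}{p_L(\theta)}\le C\left[1+(|y|/L)^{9/4}\,\langle(\theta-y)/L\rangle^{-9/4}\right].$$

Consequently,

$$\sup_\theta\frac{(\Delta*p_L)(\theta)}{p_L(\theta)}\le\int_{|y|\le T}\Delta(y)\,dy+o(1)+CT^{-1/4}+CL^{-1/4}.$$

This is negative if first $T$ and then $L$ is large. ∎

We can now show that the bound (8) is sharp.

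**PROPOSITION 5.** *Let $k=2$ and let $\mathcal S$ have more than one element. Then $\Gamma>0$. For every $\epsilon\in(0,\Gamma)$ there is a rule with $R<D$ everywhere and $\int(D-R)\ge\Gamma-\epsilon$.*

**Proof.** We first compute an integral. Suppose an optimal configuration $A(x)$ is chosen at each $x$, possibly at random, and let $S(x)$ be the mean of its matrix. Suppose that $S(Ty)\to S^*(u)$ as $T\to\infty$ for almost every $y=ru$, where $S^*(u)$ minimizes $u^TSu$ over $\mathcal S$.

Let $\chi$ be smooth and non-increasing, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put $\chi_T(x)=\chi(|x|/T)$. Taylor's formula, (6) and $\int|\nabla^3\chi_T|=O(1/T)$ give

$$\int E\left[(\ell_{A(x)}(Z)-D)\chi_T(x+Z)\right]dx=\int\operatorname{tr}(S(Ty)\nabla^2\chi_1(y))\,dy+O(1/T)\longrightarrow-\Gamma. \tag{13}$$

The limit follows from $\nabla^2\chi_1=\chi''uu^T+\chi'(I-uu^T)/r$, together with $\int_0^\infty r\chi''dr=1$ and $\int_0^\infty\chi'dr=-1$.

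*Case 1: $V$ is a multiple of $I$.* Rotations preserve optimality. Hence $\Gamma=2\pi(D-2\mu)$, where $\mu$ is the smallest eigenvalue occurring in $\mathcal S$. Some element of $\mathcal S$ differs from $DI/2$, so $\Gamma>0$.

Choose an optimal $A$ with $(S_A)_{11}=\mu$. Let $O_x$ be the rotation through the polar angle of $x$, and use the rule

$$x+O_xA. \tag{14}$$

Its risk is bounded and depends only on $\rho=|\theta|$. Take $\theta=(\rho,0)^T$. On the disc $|x-\theta|<\rho/2$, pass from the polar coordinates $(r,\omega)$ of $x$ to

$$y=O_x^T(\theta-x)=(\rho\cos\omega-r,\,-\rho\sin\omega)^T.$$

This maps the disc one-to-one onto $|y|<\rho/2$, and

$$dx=\left(1-\frac{y_1}{\sqrt{\rho^2-y_2^2}}\right)dy=\left(1-\frac{y_1}{\rho}+O\!\left(\frac{|y|^3}{\rho^3}\right)\right)dy.$$

By optimality and (6), the function $(\ell_A-D)\phi$ integrates to zero against $1$ and $y_1$. The Gaussian tails are negligible, so $R-D=O(\rho^{-3})$. Now (13) gives $\int(D-R)=\Gamma$, and Proposition 4 completes this case.

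*Case 2: $V$ has distinct eigenvalues.* The symmetric matrices of trace $D$ that commute with $V$ form a line. Let $S_0,S_1$ be the extreme elements of $\mathcal S$ on this line. Their difference has trace zero, so after rotating coordinates

$$S_1-S_0=\begin{pmatrix}0&\gamma\\ \gamma&0\end{pmatrix},\qquad\gamma>0.$$

Then $S^*(u)=S_1$ for $u_1u_2<0$ and $S^*(u)=S_0$ for $u_1u_2>0$. Formula (7) gives $\Gamma=4\gamma>0$.

We use the rule (10), with transition zones that widen along the axes. Let $f$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$, with $f'<0$ in between. For large $x_1$ and $|x_2|\le x_1$, set

$$w=f\!\left(\frac{x_2}{x_1^{3/4}}\right),\qquad g_1=0,\qquad g_2=-2\gamma\,\partial_1w+Bx_1^{-5/4}f\!\left(\frac{x_2}{2x_1^{3/4}}\right)\chi\!\left(\frac{|x_2|}{x_1}\right).$$

Direct differentiation gives

$$2\gamma\,\partial_1\partial_2w+\operatorname{div}g=\frac{B}{2x_1^2}f'\!\left(\frac{x_2}{2x_1^{3/4}}\right)+O(x_1^{-9/4}),$$

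$$|g|^2\le C_0x_1^{-2}\,\mathbf 1\{|x_2|\le x_1^{3/4}\}+O(x_1^{-5/2}),$$

where $C_0$ does not depend on $B$. Since $-f'$ is bounded away from zero on $[-\frac12,\frac12]$, we can fix $B$ so large that

$$2\gamma\,\partial_1\partial_2w+\operatorname{div}g+\Lambda|g|^2\le Cx_1^{-9/4}.$$

The derivatives of order $i$ of $w$ are $O(x_1^{-3i/4})$, and those of $g$ are $O(x_1^{-1-3i/4})$.

Extend $w$ and the vector field $g$ to the other three sectors by the symmetries $x\mapsto-x$ and $(x_1,x_2)\mapsto(x_2,x_1)$. The pieces agree near the diagonals, where $g=0$ and $w=\mathbf 1\{x_1x_2<0\}$. Extend $w$ smoothly, with values in $[0,1]$, to the remaining bounded region.

The field $g$ is square integrable. Multiply it by a smooth cutoff that vanishes on a large disc and equals one outside a larger disc, so that $\Lambda\int|g|^2<\epsilon$. Proposition 3, with $L=1$ and $p=9/4$, now gives $R-D\le C\langle\theta\rangle^{-9/4}$.

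Finally, integrate (12) against $\chi_T$. The terms containing $\ell_j-D$ tend to $-\Gamma$ by (13), and the last term contributes less than $\epsilon$. The remaining terms pair $w_jg\in L^2$ with the functions

$$x\mapsto E\left[\nabla\ell_j(Z)\,(\chi_T(x+Z)-\chi_T(x))\right].$$

These functions tend to zero uniformly. They are bounded in $L^2$, because $\int|\nabla\chi_T|^2$ does not depend on $T$. So they tend to zero weakly, and the pairings vanish in the limit. The positive part of $R-D$ is integrable, and we conclude that $\int(R-D)\le-\Gamma+\epsilon$. Proposition 4 finishes the proof. ∎

We have reached the main result.

**PROPOSITION 6.** *For every number $m$ of alternatives and every positive definite $V$, a best equivariant rule is admissible if and only if*

$$k=1,\qquad\text{or}\qquad k=2\ \text{ and the minimax risk } D \text{ is differentiable at } V.$$

*In all other cases some rule has strictly smaller risk at every $\theta$. For $k=2$, the supremum of $\int(D-R)\,d\theta$ over minimax rules equals $\Gamma$.*

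**Proof.** For $k\le2$, combine Propositions 1, 2 and 5. When $\Gamma=0$, continuity and (8) force every minimax rule to have $R\equiv D$.

For $k\ge3$, use (10) with $w=0$ and Stein's field (cf. [6])

$$g(x)=-\frac{x}{2\Lambda(L^2+|x|^2)}.$$

Proposition 3 applies with $p=3$ and $K$ independent of $L$. It gives

$$R(\theta)-D\le-\frac1{4\Lambda(L^2+|\theta|^2)}+\frac{C}{(L+|\theta|)^3},$$

which is negative everywhere when $L$ is large. ∎

*Remark.* The criterion does not require a unique optimal configuration. Non-uniqueness is harmless in the plane precisely when all optimal configurations leave the same residual covariance $M_A$.

## 3 Choice of a better pair of alternatives

From now on $m=2$, $c=\sqrt{2/\pi}$ and $\kappa=c^2$. We use two standard facts. First, the unique optimal pair for $N(0,1)$ is $\pm c$, with error $1-\kappa$ (cf. [5]). Second, if laws on the line converge to $N(0,1)$ weakly and in second moment, their optimal pairs converge to $\pm c$ (cf. [17]).

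Let $\lambda_1$ be the largest eigenvalue of $V$. The cells of an optimal pair in $R^k$ are half-spaces with some unit normal $v$, and their conditional means are multiples of $v$. By the first fact, the expected loss is at least $\operatorname{tr}V-\kappa v^TVv$, with equality only for $\pm cv$. Hence, as in [4], the optimal pairs are $\pm cz_1$, where $z_1$ is any unit eigenvector for $\lambda_1$. For these pairs,

$$D=\operatorname{tr}V-\kappa\lambda_1,\qquad S=V-\kappa\lambda_1z_1z_1^T.$$

By Proposition 6, *the pair $x\pm cz_1$ is admissible exactly when $k=1$, or $k=2$ and $\lambda_1$ is simple.* For $V=I_2$, formula (7) gives $\Gamma=2\pi\kappa=4$.

In this notation, the pair (2) with Gordinsky's optimal constant is

$$x\pm c_0s\,z_1,\qquad s=\sqrt{e^Te}/\sigma,\qquad c_0=c\,Es/Es^2, \tag{15}$$

where $s^2\sim\chi^2_{n-k}$.

3.1 *Case study: a repeated leading eigenvalue.*

Let $P$ be the orthogonal projection onto the eigenspace of $\lambda_1$, and suppose that it has rank $d\ge2$. We keep the midpoint and the length of the pair, and turn it to the direction $u=Px/|Px|$.

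**PROPOSITION 7.** *Let $\varepsilon$ have any spherically symmetric law without an atom at zero, and let $h>0$ be a constant or a function of $e$. For every $\theta$, the loss of $x\pm hu$ is stochastically no larger than that of $x\pm hz_1$. For normal errors and $Eh^2<\infty$, its risk is strictly smaller at every $\theta$.*

*If the errors are normal, $\sigma$ is known and $V=I_2$, then the pair*

$$x\pm c\,x/|x| \tag{16}$$

*is minimax and admissible.*

**Proof.** For a unit vector $v$ in the eigenspace, the loss of $x\pm hv$ is

$$|Z|_V^2+\lambda_1(h^2-2h|v^TZ|). \tag{17}$$

Condition on $e$, $(I-P)Z$ and $r=|PZ|$. Then $PZ$ is uniform on a sphere. Its angle with a fixed vector of the eigenspace has distribution function $F$, with density proportional to $\sin^{d-2}$ on $[0,\pi]$. Its acute angle with a fixed line has distribution function $2F$.

Let $\alpha$ be the acute angle between the lines through $PZ$ and $Px$. By (17), it suffices to show that $\Pr(\alpha\le a)\ge2F(a)$ for $0<a<\pi/2$.

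Put $\rho=|P\theta|$. If $\rho=0$, then $\alpha=0$. Otherwise let $\psi$ be the angle between $P\theta$ and $-PZ$, so that

$$\sin^2\alpha=\frac{\rho^2\sin^2\psi}{\rho^2+r^2+2\rho r\cos\psi}.$$

With $t=(r/\rho)\sin a$, the event $\alpha\le a$ becomes

$$(\cos\psi+t\sin a)^2\ge(1-t^2)\cos^2a.$$

If $t\ge1$, this always holds. If $t=\sin\omega$ with $0<\omega<\pi/2$, it says that $\cos\psi\ge\cos(a+\omega)$ or $\cos\psi\le-\cos(a-\omega)$. Therefore

$$\Pr(\alpha\le a)=F(a+\omega)+F(|a-\omega|).$$

Let $a^+=\max(a,\omega)$. The last expression is at least $2F(a^+)$, because $\sin(a^++y)\ge\sin(a^+-y)$ for $0\le y\le a^+$. This proves the stochastic comparison. The inequality is strict when $r>\rho$, an event of positive probability under normal errors.

In particular, (16) is minimax. It is also the rule (14), so its integrated improvement equals $\Gamma$. A rule dominating it would have continuous risk and a larger integrated improvement, contradicting (8). ∎

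*Remark 1.* At $\theta=0$ the risk of (16) is $2/\pi\approx0.637$, against $2-2/\pi\approx1.363$ for a fixed direction. Any fixed point may be used in place of the origin.

*Remark 2.* For a single estimate, with normal errors and $X^TX=I$, least squares cannot be stochastically dominated in any dimension (cf. [14]). For pairs, two dimensions suffice.

3.2 *Case study: admissible minimax pairs for three or more coefficients.*

Let $V=I$ and let $\sigma$ be known. For $0<\eta\le\frac12$, consider the following proper prior of Strawderman's type (cf. [11]):

$$\theta\mid\tau\sim N(0,(\tau^{-1}-1)I),\qquad \tau\text{ has density proportional to }\tau^{-0.95}\text{ on }(0,\eta). \tag{18}$$

**PROPOSITION 8.** *Let $k\ge3$. For all sufficiently small $\eta$, every Bayes pair for (18) has risk less than $D=k-\kappa$ at every $\theta$. It is therefore proper Bayes, minimax and admissible, and it dominates $x\pm cz_1$.*

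**Proof.** Write $x=ru$ with $|u|=1$. Given $x$ and $\tau$, we have $\theta\sim N((1-\tau)x,(1-\tau)I)$. Given $x$, the variable $r^2\tau$ has the $\chi^2_{k+0.1}$ law conditioned to lie below $\eta r^2$. The posterior moments $\tau_j(r)=E(\tau^j\mid x)$ therefore satisfy

$$\tau_j\le C_jr^{-2j},\qquad \tau_j'=-r(\tau_{j+1}-\tau_1\tau_j).$$

Moreover, $\nu(r)=r^2\tau_1$ is non-decreasing and lies in $[0,k+0.1]$.

Put $g(r)=-r\tau_1$. The posterior mean is $(r+g)u$, the posterior variance along $u$ is $1+g'$, and

$$g^{(i)}(r)=O(r^{-1-i}),\qquad i=0,1,2. \tag{19}$$

All remainder bounds in this proof are uniform in $\eta$.

*Step 1: the Bayes pair lies on the line spanned by $x$.* Its two points are the posterior means of their cells, so they lie on a line through the posterior mean. Let $v$ be the unit direction of this line, and put $y=v^Tx$. The centred projection of $\theta$ on $v$ is distributed as

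$$\xi_y=\sqrt{1-\tau}\,\zeta-y(\tau-\tau_1),$$

where $\zeta\sim N(0,1)$ is independent of $\tau$. The least posterior loss on this line is the trace of the posterior covariance minus

$$B(y)=\max_{a_1,a_2}E\max_j(2a_j\xi_y-a_j^2).$$

The maximum is attained with $a_1\ne a_2$. For each such choice, averaging over $\zeta$ shows that the expectation is strictly convex in $y$. Also $B$ is even, since $\xi_{-y}$ is distributed as $-\xi_y$. Hence $B(y)<B(r)$ for $|y|<r$, and so $v=\pm u$.

*Step 2: the pair for large $r$.* We show that its points are

$$\big(r+g(r)\pm h(r)+O(r^{-3})\big)u,\qquad h=c\sqrt{1+g'}. \tag{20}$$

The standardized variable $\xi=\xi_r/\sqrt{1+g'}$ is a mixture of laws $N(\alpha_1,1+\alpha_2)$, with $1+\alpha_2\ge\frac14$ for large $r$. Standardization and the moment bounds give

$$E\alpha_1=0,\qquad E(\alpha_1^2+\alpha_2)=0,\qquad E\left(|\alpha_1|^3+|\alpha_1\alpha_2|+\alpha_2^2\right)=O(r^{-3}).$$

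Put $\Psi(t)=E|\xi-t|$ and $\Psi_0(t)=E|\zeta-t|$. Expand in $(\alpha_1,\alpha_2)$ and use the heat equation $\partial_{\alpha_2}=\frac12\partial_{\alpha_1}^2$. The first two identities cancel the lower-order terms. Thus $\Psi-\Psi_0$ and $\Psi'-\Psi_0'$ are $O(r^{-3})$, uniformly in $t$.

The best pair for $\xi$ with midpoint $t$ has half-length $\Psi(t)$ and loss $1+t^2-\Psi(t)^2$. An optimal midpoint therefore solves $t=\Psi\Psi'$. It tends to zero as $r\to\infty$, by the convergence of optimal pairs. The function $t-\Psi_0\Psi_0'$ vanishes at zero with derivative $1-\kappa>0$. Hence $t=O(r^{-3})$ and $\Psi(t)=c+O(r^{-3})$, which proves (20).

*Step 3: the risk for large $\rho=|\theta|$.* The posterior covariance has trace at most $k+r^2$. So one point of the Bayes pair is within $2\sqrt{k+r^2}$ of the posterior mean, and the loss is at most $C(1+r^2+\rho^2)$.

Put $\mu=u^T\theta$, $W=r-\mu$ and $p=k-1$. The event $\{\mu\ge\rho/2,\ |W|\le\rho/4\}$ contains $\{|Z|\le\rho/4\}$. Its complement thus contributes $O(\rho^{-3})$ to the risk. On the event, (20) shows that the loss is

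$$|Z|^2+2gW+g^2-2h|W+g|+h^2+O(\rho^{-3}\langle W\rangle), \tag{21}$$

with $g$ and $h$ evaluated at $r$.

Condition on $u$, with $\mu\ge\rho/2$. The density of $r$ is proportional to $r^p\phi(r-\mu)$. For $|w|\le\rho/4$, the density of $W$ is therefore

$$\phi(w)\left[1+\frac{pw}{\mu}+\frac{p(p-1)}{2\mu^2}(w^2-1)+O(\rho^{-3}\langle w\rangle^3)\right].$$

Write $g_0=g(\mu)$ and $g_1=g'(\mu)$. By (19), replacing $g(r)$ by $g_0+g_1W$ and $h(r)$ by $h(\mu)$ changes expectations by $O(\rho^{-3})$. For $U=|(1+g_1)\zeta+g_0|$, normal integration gives

$$EU=c\left(1+g_1+\tfrac12g_0^2\right)+O(\rho^{-3}),\qquad E\zeta U=cg_0+O(\rho^{-3}),\qquad E(\zeta^2-1)U=c+O(\rho^{-1}).$$

Set $\Sigma=2g_1+2pg_0/\mu+g_0^2$. Up to $O(\rho^{-3})$, the conditional expectations over our event are

$$E(2gW+g^2)=\Sigma,\qquad J:=E|W+g|=c\left[1+\frac\Sigma2+\frac{p(p-1)}{2\mu^2}\right].$$

Since $h(\mu)-J=O(\rho^{-2})$, we have $h(\mu)^2-2h(\mu)J=-J^2+O(\rho^{-4})$. The terms after $|Z|^2$ in (21) thus have conditional expectation

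$$-\kappa+(1-\kappa)\Sigma-\frac{\kappa(k-1)(k-2)}{\mu^2}+O(\rho^{-3}). \tag{22}$$

Now $g(r)=-\nu(r)/r$ gives

$$\mu^2\Sigma=-2\mu\nu'+\nu^2-2(k-2)\nu\le\max\{0,\,(k+0.1)(4.1-k)\}\le3.41.$$

Also $(k-1)(k-2)\ge2$, and $\kappa=2/\pi$ satisfies

$$3.41(1-\kappa)-2\kappa<-0.03.$$

Since $\mu\le\rho$, averaging over $u$ shows that $R(\theta)<D$ for all $\rho\ge\rho_0$, where $\rho_0$ does not depend on $\eta$.

*Step 4: the risk for $\rho\le\rho_0$.* Let $\eta\to0$. For each $x\ne0$, Step 1 and the convergence of optimal pairs show that the Bayes pair tends to $x\pm cu$. The loss bound of Step 3 and dominated convergence make the risks converge uniformly on $|\theta|\le\rho_0$. By Propositions 2 and 7, the limiting risk is continuous and less than $D$. Thus $R<D$ everywhere for small $\eta$.

Finally, the prior has a positive density. A dominating rule would have continuous risk and hence smaller Bayes risk, which is impossible. ∎

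*Remark.* Setting $\kappa=0$ in (22) gives the expression for a single estimate, which leads to the condition $k\ge5$. For pairs, as the exponent in (18) approaches $-1$, the condition in dimension three becomes $3(1-\kappa)<2\kappa$. It holds because $\pi<10/3$.

3.3 *Case study: unknown variance.*

This is the setting of [1]. Here even the cases left admissible by Proposition 6 disappear. Following the idea of Stein's variance estimator (cf. [18]), we shorten the pair when the estimated coefficient is small relative to the residuals.

**PROPOSITION 9.** *Let the errors be normal with unknown $\sigma$, let $n>k\ge1$, and put $U=z_1^Tx$. For sufficiently large $L$, and then sufficiently small $\epsilon\in(0,c_0)$, the pair*

$$x\pm(c_0-\epsilon F)\,s\,z_1,\qquad F=\frac{s^2}{s^2+U^2/L^2},$$

*has strictly smaller risk than (15) for all $\beta$ and $\sigma$.*

**Proof.** The factor $F$ does not involve $\sigma$, so in the original coordinates this pair is a function of $Y$ alone. Write $U=\mu+\zeta$, where $\zeta\sim N(0,1)$ is independent of $s$. Define

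$$H_j(y)=E\frac{s^{j+2}}{s^2+y^2},\qquad G=c_0H_2-cH_1.$$

By (17) and $F^2\le F$, the change in risk divided by $\lambda_1$ is at most

$$2\epsilon\left\{E[(|\zeta|-c)H_1(U/L)]-EG(U/L)\right\}+\epsilon^2EH_2(U/L). \tag{23}$$

The variable $s(c_0s-c)$ has mean zero and changes sign once, from negative to positive. Its expectation against a strictly increasing function of $s$ is therefore positive. Hence $G(y)>0$ for $y\ne0$, and $y^2G(y)$ has a positive limit at infinity.

For $y\ne0$,

$$H_1''(y)=E\frac{s^3(6y^2-2s^2)}{(s^2+y^2)^3}.$$

As $y\to0$, the positive part of the integrand contributes $O(|y|^{n-k-1})$. By Fatou's lemma, the expectation of the negative part has lower limit at least $2Es^{-1}$, which is infinite when $n-k=1$. So in all cases $H_1''<0$ near zero. At infinity $H_1''=O(y^{-4})$. It follows that $(H_1'')_+\le CG$.

The variable $|\zeta|-c$ is orthogonal to $1$ and $\zeta$. Taylor's formula with integral remainder therefore gives

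$$E[(|\zeta|-c)H_1(U/L)]=L^{-2}\int H_1''\!\left(\frac{\mu+z}{L}\right)K(z)\,dz,\qquad K(z)=E[(|\zeta|-c)(\zeta-|z|)_+].$$

To justify this, apply the formula first for fixed $s$. The $L^1$ norm of the second derivative of $y\mapsto s^3/(s^2+y^2)$ does not depend on $s$, so Fubini's theorem applies.

The kernel $K(z)$ is half the covariance of $|\zeta|$ and $(|\zeta|-|z|)_+$, so it is non-negative. Also

$$K(z)\le E[\zeta(\zeta-|z|)_+]=\Pr(\zeta>|z|)\le2\phi(z).$$

For large $L$ the first expectation in (23) is thus at most $\frac12EG(U/L)$, for all $\mu$. Then (23) is at most

$$-\epsilon\,EG(U/L)+\epsilon^2EH_2(U/L).$$

Both expectations are positive continuous functions of $\mu$. After multiplication by $\mu^2$, both have finite positive limits at infinity. Their ratio is therefore bounded away from zero, and a single small $\epsilon$ makes (23) negative for all $\mu$. ∎

## 4 Conclusion

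With known variance, admissibility of the best equivariant quasi-estimator is now decided for every design and every number of alternatives. In the plane, an improvement exists exactly at the corners of the minimax risk as a function of the loss matrix, and (7) gives its greatest possible total size.

For two alternatives and $V=I$, we have an admissible minimax rule in every dimension: the fixed pair for $k=1$, the radial pair (16) for $k=2$, and the proper Bayes pair of Proposition 8 for $k\ge3$. With unknown variance, the pair (2) can always be improved.

We have not determined whether a proper Bayes minimax pair exists in the plane. All risk comparisons above assume a correct choice at the second stage, and a fallible second stage would need a separate analysis.
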